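# The Price of Higher-order Parity in Unbiased Binning: Tight Bounds on the Number of Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased binning gives every bucket of an attribute the group ratios of the whole dataset. Several unbiased attributes can nevertheless reveal the group when read together. Asudeh et al., who introduced the problem, left the removal of such higher-order bias open.

In this paper, we determine its worst-case cost for continuous attributes. Contiguous buckets already fail for two attributes, so we allow a bucket to be a union of intervals and count the cuts. Given $d$ attributes, we require bias at most $\varepsilon$ in every cell formed by $t$ of them. For fixed $t\ge2$, fixed numbers of buckets and groups, and $0\le\varepsilon\le0.49$, the optimal number of cuts per attribute is

$$\Theta\big(\varepsilon^{-2}\log(1+\varepsilon^2d^{\,t-1})\big),$$

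read as $\Theta(d^{t-1})$ when $\varepsilon=0$. The upper bound uses buckets of exactly equal size. The lower bound holds for two groups, even if each attribute is independent of the group and one bucket may hold 99% of the population.

For exact parity with two groups and two equal buckets, we also find exact values. The optimal number is $d+1$ when all pairs of attributes must be unbiased. It is 5 for three jointly unbiased attributes and 9 for four.

## 1 Introduction

Numerical attributes are often replaced by buckets before a dataset is shared. Asudeh, Asoodeh, Asoodeh, and Asudeh [1] proposed choosing the boundaries so that the group ratios in each bucket match the overall ratios, exactly or within a tolerance $\varepsilon$. Their formulation treats one attribute at a time, whereas a downstream model reads several. They identify the resulting higher-order correlations as a limitation and leave them for future work [1, §6.2]. The following example shows what can go wrong.

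> **Example 1.** A portal publishes income and savings for two equally large groups. In the blue group, a person has the same rank in both attributes. In the red group, the two ranks are independent. Each rank is uniform in both groups, so every binning of a single attribute is unbiased.
>
> Now divide each attribute into at least two contiguous buckets. By symmetry, suppose the first income boundary is no higher in rank than the first savings boundary. Everyone in both the lowest income bucket and the highest savings bucket is then red.

Moving the boundaries cannot repair this example, so some requirement has to be relaxed. We keep the requirement that a published value depends only on the corresponding raw value, and we let a bucket consist of several intervals. For one attribute, this is the relaxation behind the use of necklace splitting in FairHash [2]. It is cheap there: with $\ell$ groups, $\ell(k-1)$ cuts always give $k$ equal and exactly unbiased buckets [3]. Each additional cut makes the buckets harder to interpret, so we ask how many cuts higher-order parity requires.

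We answer this question up to constant factors, simultaneously in the number of attributes $d$ and the tolerance $\varepsilon$. The order $t$ of the correlations and the numbers of buckets and groups are fixed. Table 1 summarizes the results.

**Table 1.** Optimal worst-case number of cuts per attribute, for continuous attributes and equal-size buckets that may be unions of intervals.

| Requirement | Setting | Cuts | Reference |
|---|---|---|---|
| Single attributes unbiased | any $k,\ell$ | $\ell(k-1)$ | Alon [3] |
| All $t$-tuples $\varepsilon$-biased | fixed $t,k,\ell\ge2$; $\varepsilon\le0.49$ | $\Theta(\varepsilon^{-2}\log(1+\varepsilon^2d^{t-1}))$ | Theorem 1 |
| All pairs unbiased | $k=\ell=2$ | exactly $d+1$ | Theorem 2 |
| All attributes jointly unbiased | $k=\ell=2$; $d=2,3,4$ | exactly $3,5,9$ | Theorem 2 |

The upper bounds process the attributes one at a time with classical tools and never revisit a choice. Our main contribution is the lower bounds, which show that optimizing all attributes together gains at most a constant factor in the worst case. Accepting very unequal buckets, which is the price of fairness paid in [1], also gains at most a constant factor. For small $\varepsilon$, this remains true even if every $t-1$ raw attributes are jointly independent of the group.

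The proof turns a binning with few cuts into a small modification of a random sign matrix. We show that such a modification cannot make all the $t$-wise correlations of the matrix small. We then amplify this statement until it applies to all binnings at once.

## 2 Preliminary

### 2.1 Data Model

A *population* is a random pair $(X,G)$, with attributes $X=(X_1,\dots,X_d)$ and a group $G\in[\ell]$. Let $p_g=\Pr[G=g]>0$. The attributes are continuous and measured by rank, so each $X_j$ is uniform on $[0,1]$. Their joint distribution with $G$ is arbitrary. With two groups, we write $G=1$ for blue and $G=-1$ for red. Section 6 discusses finite datasets.

### 2.2 Problem Definition

A *binning* assigns a right-continuous step function $f_j$ on $[0,1]$ to each attribute $j$. The level sets of $f_j$ are its *buckets*, and its discontinuities are its *cuts*. The contiguous binnings of [1] have $k$ buckets and $k-1$ cuts.

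In an *equal-size $k$-binning*, every bucket has total length $1/k$. A binning is *nondegenerate* if every bucket has length at most $0.99$. In that case each attribute has a union of buckets with length in $[0.01,0.99]$: take a bucket of length at least $0.01$, or accumulate smaller ones.

A *cell of order $r$* is a set $\{x:f_j(x_j)=c_j\text{ for all }j\in S\}$ with $|S|=r$.

> **Definition 1.** A binning is *$t$-wise $\varepsilon$-biased* if every cell $C$ of order $t$ and every group $g$ satisfy
> $$\big|\Pr[X\in C,\,G=g]-p_g\Pr[X\in C]\big|\le\varepsilon\Pr[X\in C].\tag{1}$$
> It is *$t$-wise unbiased* if this holds with $\varepsilon=0$.

For $t=1$, this is the bias measure of [1]. By the triangle inequality, (1) extends to disjoint unions of cells, including cells of lower order.

> **Problem 1.** Find the smallest $m$ such that every population has a $t$-wise $\varepsilon$-biased equal-size $k$-binning with at most $m$ cuts on each attribute.

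> **Example 1 (continued).** Split income into $[0,\frac12)$ and its complement, and savings into $[\frac14,\frac34)$ and its complement. Each of the four cells holds a quarter of each group. One extra cut has removed the bias.

Define

$$\Psi=\varepsilon^{-2}\ln(1+\varepsilon^2d^{t-1}),\qquad\text{with }\Psi=d^{t-1}\text{ at }\varepsilon=0.$$

This quantity decreases as $\varepsilon$ grows.

**Theorem 1.** *Let $d\ge t\ge2$, $k,\ell\ge2$, and $0\le\varepsilon\le0.49$.*

*(a) Every population with $\ell$ groups has a $t$-wise $\varepsilon$-biased equal-size $k$-binning with $O_{t,k,\ell}(\Psi)$ cuts on each attribute.*

*(b) There is a population with two equally large groups, in which each attribute is independent of the group, such that every nondegenerate $t$-wise $\varepsilon$-biased binning has $\Omega_t(\Psi)$ cuts on each of at least $d/2$ attributes. The binning may use any number of buckets. If $\varepsilon\le\varepsilon_t$, a positive constant depending only on $t$, the population can be chosen so that every $t-1$ attributes are jointly independent of the group.*

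Part (b) extends to $\ell>2$ groups whose sizes are allowed to differ. Let a population from (b) make up a $1-\lambda$ fraction of the whole, and give the remaining groups independent uniform attributes. Compactness of the set of binnings with boundedly many cuts shows that the bound persists for small $\lambda>0$.

## 3 Unbiased Binning of Several Attributes

We begin with exact parity for two groups and two buckets. Here the sequential method can be optimal to the last cut.

**Theorem 2.** *Let $1\le t\le d$ and $q=1+\sum_{i=0}^{t-1}\binom{d-1}{i}$. Every population with two groups has a $t$-wise unbiased equal-size 2-binning with at most $q$ cuts on each attribute. This bound cannot be lowered if $t=2$, where $q=d+1$, or if $t=d\in\{3,4\}$, where $q=2^{d-1}+1$.*

*Proof.* Label the buckets $\pm1$. Let $\sigma$ be the law of $X$ in the blue group minus its law in the red group. A binning is $t$-wise unbiased exactly when $\sigma$ vanishes on all cells of order $t$. Expanding the indicators of the cells, this is equivalent to

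$$\int\prod_{j\in S}f_j(x_j)\,d\sigma=0\qquad\text{for }1\le|S|\le t.\tag{2}$$

*Upper bound.* The Hobby–Rice theorem [4] states that, given $q$ integrable functions on $[0,1]$, some $\pm1$ step function with at most $q$ cuts is orthogonal to all of them. Suppose $f_1,\dots,f_{j-1}$ have been chosen. Each equation in (2) with $\max S=j$ is an orthogonality condition on $f_j$, and so is the equal-size condition $\int f_j=0$. There are at most $q$ conditions in total.

*Lower bound.* Divide $[0,1]$ into $q$ equal slots. Let $V$ be the Euclidean space of mean-zero functions that are constant on each slot. Its dimension is $q-1$.

For each $S$ with $1\le|S|\le t$, choose a multilinear form $\Phi_S$ on $V^S$. Represent it by a function $h_S(x_S)\in V^{\otimes S}$, so that $\Phi_S((v_j)_{j\in S})=\int h_S\prod_{j\in S}v_j$. Let $X$ be uniform on the cube and, for a small $\lambda>0$, set

$$\Pr[G=1\mid X=x]=\tfrac12+\lambda\sum_Sh_S(x_S).$$

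Then $\sigma$ has density $4\lambda\sum_Sh_S$.

Consider an equal-size 2-binning with fewer than $q$ cuts on each attribute. Let $v_j\in V$ be obtained by averaging $f_j$ over each slot. Some slot has no cut in its interior, so $v_j\ne0$. If $S'\ne S$, then $\int h_{S'}\prod_{j\in S}f_j=0$, as integration over a variable in $S\triangle S'$ shows. Hence (2) says that every $\Phi_S$ vanishes on the nonzero vectors $v_j$. It remains to choose forms for which this is impossible.

For $t=2$, fix a nonzero $v_0\in V$ and take $\Phi_{\{j\}}=\langle v_0,v_j\rangle$ and $\Phi_{\{i,j\}}=\langle v_i,v_j\rangle$. Their vanishing would give $d+1$ nonzero orthogonal vectors in dimension $d$.

For $t=d=3$ or $4$, identify $V$ with the quaternions or the octonions, respectively. Write $v_S$ for the product of the $v_j$ with $j\in S$, multiplied from left to right in increasing order of $j$, with $v_\emptyset=1$. For $j=\max S$, take $\Phi_S=\langle v_{S\setminus\{j\}},v_j\rangle$.

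We use the doubling property of these algebras [5, Ch. 6]. If $H$ is a subalgebra containing $1$ and $0\ne v\perp H$, then $H\oplus Hv$ is a subalgebra of twice the dimension. If all the forms vanish, induction shows that $\{v_S:S\subseteq[j]\}$ spans a subalgebra of dimension $2^j$. For $j=d$, this contradicts $\dim V=2^{d-1}$. ∎

Counting unknowns does not predict these values. For $t=d=4$, there are only 19 equations, yet eight freely placed cuts on each of the four attributes can be insufficient.

## 4 $\varepsilon$-biased Binning: The Upper Bound

We next allow a positive tolerance and any fixed numbers of buckets and groups. The following lemma, a direct application of known results, handles one attribute.

**Lemma 3.** *Let $0\le\alpha\le1$, and consider $M\ge1$ measures on $[0,1]$, each bounded above by length. There is an equal-size $k$-binning of $[0,1]$ such that $|\mu(B)-\mu([0,1])/k|\le\alpha$ for every given measure $\mu$ and every bucket $B$. It has $O_k(\min\{M,\ \alpha^{-2}\ln(2+\alpha^2M)\})$ cuts.*

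*Proof.* Add length to the list of measures. Alon's theorem [3] divides any $M+1$ finite nonatomic measures exactly into $k$ equal shares with $(k-1)(M+1)$ cuts. We may therefore assume that $\alpha>0$ and

$$m=\lceil C\alpha^{-2}\ln(2+\alpha^2M)\rceil\le M,$$

where $C$ is a large constant depending on $k$.

Divide $[0,1]$ into $m$ equal slots. The matrix of their measures has entries in $[0,1/m]$. By Spencer's theorem [6], its hereditary discrepancy is $O(\sqrt{\ln(2M/m)/m})=O(\alpha/\sqrt C)$. Linear discrepancy is at most a constant times hereditary discrepancy [7]. Thus, from any set of slots, we can select a subset that holds a prescribed fraction of the set in all the measures, with error $\Delta=O(\alpha/\sqrt C)$.

Successively remove fractions $\frac1k,\frac1{k-1},\dots,\frac12$ of what remains. This gives $k$ buckets, each with error at most $k\Delta$. Restore equal lengths by moving initial portions of overfull buckets to underfull ones. This adds at most $k-1$ cuts and moves total length at most $k^2\Delta$. The final error is at most $2k^2\Delta\le\alpha$. ∎

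*Proof of Theorem 1(a).* Put $\alpha=\varepsilon/(4\ell tk^t)$. For $j=1,\dots,d$, apply Lemma 3 to the measures

$$I\mapsto\Pr[X_j\in I,\ X\in C,\ G=g].$$

Here $g$ ranges over the groups, and $C$ ranges over the cells of orders $0,\dots,t-1$ on the earlier attributes. There are at most $\ell t(kd)^{t-1}$ measures. The number of cuts is $O_{t,k,\ell}(\Psi)$, by the first term of the minimum if $\varepsilon^2d^{t-1}\le1$ and by the second otherwise.

By induction on $r$, every cell $C$ of order $r\le t$ satisfies $|\Pr[X\in C,G=g]-p_gk^{-r}|\le r\alpha$. For $r=t$, summing over the groups gives $|\Pr[X\in C]-k^{-t}|\le\ell t\alpha\le k^{-t}/2$. The left side of (1) is therefore at most $2\ell t\alpha=\varepsilon k^{-t}/2\le\varepsilon\Pr[X\in C]$. ∎

## 5 $\varepsilon$-biased Binning: The Lower Bound

We prove Theorem 1(b) in four steps. Step 1 translates bias into correlations between the rows of a matrix. Step 2 shows that small modifications of a random matrix leave a large correlation. Step 3 reduces the failure probability, and Step 4 takes a union bound over binnings.

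For a matrix $v$ with rows $v_j\in\mathbb R^N$ and a set $S$ of rows, write

$$T_S(v)=\sum_{a=1}^N\prod_{j\in S}v_j(a).$$

Two matrices are *$\eta$-close* if they differ in at most $\eta N$ positions of each row. The entrywise product is denoted by $\circ$.

### 5.1 Step 1: Constructing the population

Divide $[0,1]$ into $2N$ equal slots. For each attribute $j$, take a bijection $\pi_j$ from $[N]\times\{\pm1\}$ to the slots and a sign vector $\xi_j\in\{\pm1\}^N$. These are chosen in Step 4. Generate an individual as follows.

1. Draw $i\sim\mathrm{Binomial}(t,\frac12)$ and set $G=(-1)^{t-i}$.
2. Given $i$, draw independent signs $Y_1,\dots,Y_d$, each with mean $(2i-t)/t$.
3. Independently draw a uniform $a\in[N]$.
4. Draw each $X_j$ independently and uniformly from the slot $\pi_j(a,\xi_j(a)Y_j)$.

Given sets $B_j\subseteq[0,1]$, let $w_j(a,y)$ be the fraction of the slot $\pi_j(a,y)$ covered by $B_j$. Put

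$$v_j(a)=\xi_j(a)\big(w_j(a,1)-w_j(a,-1)\big)\in[-1,1].\tag{3}$$

**Lemma 4.** *Each $X_j$ is uniform, the groups are equally large, and every $t-1$ attributes are jointly independent of $G$. If each $B_j$ is a union of buckets of attribute $j$ in a $t$-wise $\varepsilon$-biased binning, then*

$$|T_S(v)|\le\Gamma\varepsilon N\quad\text{for all }|S|=t,\qquad\text{where }\Gamma=2^{t+1}t^t/t!.$$

*Proof.* Each $Y_j$ has mean zero, so $X_j$ is uniform. The formula for the $t$-th finite difference of a polynomial gives

$$\mathbb E\Big[G\prod_{j\in S}Y_j\Big]=2^{-t}\sum_{i=0}^t(-1)^{t-i}\binom ti\Big(\frac{2i-t}{t}\Big)^{|S|}=\begin{cases}0&|S|<t,\\ t!/t^t&|S|=t.\end{cases}$$

Thus $\mathbb EG=0$, and any $t-1$ of the $Y_j$ are jointly independent of $G$. The same follows for the $X_j$.

Given $(a,Y)$, the probability that $X_j\in B_j$ is $\frac12(w_j(a,1)+w_j(a,-1))+\frac12Y_jv_j(a)$. Multiply these expressions over $j\in S$ and expand. Only the term containing every $Y_j$ correlates with $G$, so

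$$\mathbb E\Big[G\prod_{j\in S}\mathbf 1_{B_j}(X_j)\Big]=\frac{t!}{(2t)^t}\cdot\frac{T_S(v)}N.$$

By (1), the left side has absolute value at most $2\varepsilon$. ∎

### 5.2 Step 2: Small modifications leave a large correlation

We use Hoeffding's inequality and the following standard facts. Here $C_0\ge1$ is an absolute constant.

* **(F1)** A sum of $n$ independent uniform signs has absolute value at least $x$ with probability at least $C_0^{-1}e^{-C_0x^2/n}$, for $0\le x\le n/C_0$.
* **(F2)** (Talagrand; see [8].) If $F$ is convex and $L$-Lipschitz in the Euclidean norm, then on independent uniform signs $\Pr[|F-\mathbb EF|\ge x]\le C_0e^{-x^2/(C_0L^2)}$.
* **(F3)** (Matrix Chernoff [9, Thm. 5.1.1].) If $A$ is a sum of independent positive semidefinite $M\times M$ matrices, each of norm at most $L$, then $\mathbb E\|A\|\le2\|\mathbb EA\|+L\ln M$.

Let $s$ be a matrix with $N$ columns and entries in $\{0,\pm1\}$. A column is *active* for a set of rows if it is nonzero in all of them. We call $s$ *$\rho$-dense* if every set of $t$ rows has at least $\rho N$ active columns.

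**Lemma 5.** *For every $t\ge2$ and $0<\rho\le1$, there is $\eta\in(0,1)$ such that the following holds whenever $K$ is sufficiently large in terms of $t$ and $\rho$. Let $N,D$ be positive integers with*

$$\Lambda\ge1,\qquad N\ge K\ln D,\qquad D^{t-1}\ge Ne^{K\Lambda}.\tag{4}$$

*Let $s$ be a $\rho$-dense $tD\times N$ matrix, and let $\xi$ be a uniform sign matrix of the same shape. With probability at least $0.7$, every matrix $v$ with entries in $[-1,1]$ that is $\eta$-close to $\xi\circ s$ has a set $S$ of $t$ rows with $|T_S(v)|>\sqrt{\Lambda N}$.*

*Proof.* Set $z=\xi\circ s$ and

$$\tau=\sqrt{\Lambda N},\quad K_1=\frac{37C_0}\rho,\quad\kappa=e^{-K_1\Lambda},\quad\gamma=\frac\rho{1000t},\quad\eta=\frac{\gamma^2}{8tK_1}.$$

Condition (4) implies $e^{K\Lambda/t}\le D\le e^{N/K}$ and $N\ge K^2\Lambda/t$. The estimates below that need a large $K$ use these inequalities.

Split the rows into sets $J_1,\dots,J_t$ of size $D$, and put $\mathcal R=J_1\times\dots\times J_{t-1}$. For $j\in J_t$, define a linear map $W_j:\mathbb R^N\to\mathbb R^{\mathcal R}$ by

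$$(W_jb)_R=\sum_a b(a)\,s_j(a)\prod_{i\in R}z_i(a).$$

Then $(W_j\xi_j)_R=T_{R\cup\{j\}}(z)$, and $W_j$ does not depend on the rows of $\xi$ in $J_t$. For $y\in\mathbb R^{\mathcal R}$, let

$$F_r(y)=\frac1{|\mathcal R|}\sum_R\max\{|y_R|-r,\,0\}.$$

This function is even and convex, and $F_{r+r'}(y+y')\le F_r(y)+F_{r'}(y')$. Say that $y$ is *near* $y'$ if $F_{2\tau}(y-y')\le\kappa\tau/2$.

We first show that $W_j\xi_j$ is unlikely to be near any fixed vector. We then show that a modification with small correlations would place many of these vectors near vectors from a short fixed list.

**The vectors $W_j\xi_j$ are spread out.** Let $M=D^{t-2}$. Define the $M\times N$ matrix $Z$ by $Z_{Q,a}=\prod_{i\in Q}z_i(a)$ for $Q\in J_2\times\dots\times J_{t-1}$. For $t=2$, it is a single row of ones. Its columns are independent, have squared norm at most $M$, and have diagonal second-moment matrices with entries at most 1. By (F3) and Markov's inequality, with probability at least $0.9$,

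$$\|Z\|^2\le10(2N+M\ln M).$$

Fix the rows of $\xi$ in $J_2,\dots,J_{t-1}$ so that this holds.

Fix $j\in J_t$, and let $b,b'$ be independent uniform sign vectors. By Hoeffding's inequality, except with probability $D^{t-1}e^{-\rho N/8}$, they differ on at least $\rho N/4$ active columns of every set $R\cup\{j\}$. Fix such a pair, and regard $y=W_j(b-b')$ as a function of the rows of $\xi$ in $J_1$. Its coordinates are

$$y_{(i,Q)}=\sum_aZ_{Q,a}\,s_i(a)s_j(a)\big(b(a)-b'(a)\big)\,\xi_i(a).$$

Each coordinate is twice a sum of at least $\rho N/4$ independent signs. Since $\tau/N\le\sqrt t/K$, we may apply (F1) with $x=3\tau$. This gives

$$\Pr[|y_R|\ge6\tau]\ge C_0^{-1}e^{-36C_0\Lambda/\rho}\ge\kappa,$$

and hence $\mathbb EF_{4\tau}(y)\ge2\kappa\tau$.

The linear map $(\xi_i)_{i\in J_1}\mapsto y$ has norm at most $2\|Z\|$, and $F_{4\tau}$ is $(DM)^{-1/2}$-Lipschitz. Their composition is convex, with Lipschitz constant $L$ satisfying

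$$L^2\le\frac{4\|Z\|^2}{DM}\le\frac{80N}{D^{t-1}}+\frac{40t\ln D}{D}\le80t\,e^{-K\Lambda/(2t)}.$$

The last step uses (4) and $\ln D\le\sqrt D$. Since $(\kappa\tau)^2\ge Ne^{-2K_1\Lambda}$, (F2) gives $\Pr[F_{4\tau}(y)\le\kappa\tau]\le C_0e^{-N}$ for large $K$.

Now let $q_j=\Pr_{b,b'}[F_{4\tau}(W_j(b-b'))\le\kappa\tau]$. Averaging over the rows in $J_1$, we have shown that

$$\mathbb Eq_j\le D^{t-1}e^{-\rho N/8}+C_0e^{-N}\le e^{-\rho N/10}.$$

With probability at least $1-De^{-\rho N/20}\ge0.9$, all the $q_j$ are therefore at most $e^{-\rho N/20}$. Fix the rows in $J_1$ so that this holds.

If $W_jb$ and $W_jb'$ are near the same vector, then $F_{4\tau}(W_j(b-b'))\le\kappa\tau$. Consequently,

$$\Pr_{\xi_j}[W_j\xi_j\text{ is near }y']\le\sqrt{q_j}\le e^{-\rho N/40}\qquad\text{for all }j\in J_t,\ y'\in\mathbb R^{\mathcal R}.\tag{5}$$

**A successful modification gives a short description.** Let $\mathcal L$ be the set of arrays

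$$\widehat T_S=\gamma^{-1}\big(T_S(u)-T_S(u')\big),\qquad S\in\mathcal R\times J_t,$$

where $u,u'$ range over the $tD\times\lfloor2\gamma N\rfloor$ matrices with entries in $\{0,\pm1\}$. This set does not depend on $\xi$, and

$$|\mathcal L|\le9^{2\gamma tDN}\le e^{\rho DN/200}.$$

Write $\widehat T_j\in\mathbb R^{\mathcal R}$ for the slice of $\widehat T$ at $j\in J_t$.

Suppose $v$ has entries in $[-1,1]$, is $\eta$-close to $z$, and satisfies $|T_S(v)|\le\tau$ for all sets $S$ of $t$ rows. We claim that, for some $\widehat T\in\mathcal L$, the vector $W_j\xi_j$ is near $\widehat T_j$ for at least $D/2$ indices $j$.

We use Maurey's sampling method [10]. Round the entries of $v$ independently to adjacent integers, preserving their means and leaving integer entries unchanged. Call the result $\tilde v$. Form $A\subseteq[N]$ by keeping each column independently with probability $\gamma$, and put

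$$\widehat T_S=\frac1\gamma\sum_{a\in A}\Big(\prod_{i\in S}z_i(a)-\prod_{i\in S}\tilde v_i(a)\Big).$$

Its mean is $T_S(z)-T_S(v)$. At most $t\eta N$ columns can contribute, and their contributions are independent and lie in $[-2/\gamma,2/\gamma]$. Hoeffding's inequality gives

$$\Pr[|\widehat T_S-\mathbb E\widehat T_S|\ge x]\le2e^{-K_1x^2/N}.$$

Since $|T_S(z)-\widehat T_S|\le\tau+|\widehat T_S-\mathbb E\widehat T_S|$, we obtain

$$\mathbb EF_{2\tau}(W_j\xi_j-\widehat T_j)\le\int_\tau^\infty2e^{-K_1x^2/N}dx\le\frac{\kappa\tau}{K_1\Lambda}\le\frac{\kappa\tau}{20}.$$

By Markov's inequality, nearness fails for a given $j$ with probability at most $0.1$. It therefore fails for more than $D/2$ indices with probability at most $0.2$. Also, $|A|\le2\gamma N$ with probability at least $0.5$. In that case $\widehat T\in\mathcal L$, after padding with zero columns. Some outcome has both properties, which proves the claim.

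**Combining the two parts.** The rows $\xi_j$ with $j\in J_t$ are independent. By (5) and the claim, the probability that such a $v$ exists is at most

$$e^{\rho DN/200}\cdot2^D\cdot e^{-\rho DN/80}\le0.1.$$

Together with the two earlier exceptional events, the failure probability is at most $0.3$. ∎

### 5.3 Step 3: Reducing the failure probability

The union bound in Step 4 needs a failure probability that is exponentially small in $DN$. Ordinary concentration of measure controls the total number of changed entries, but Lemma 5 needs a bound in each row. The next lemma provides one after a fixed set of rows is discarded. Its proof starts with the conditioning argument used in lifting theorems [11] and for spread families [12].

**Lemma 6.** *Let $\Omega=\{\pm1\}^N$, $0<\eta<1$, and $\theta=\eta^2/16$. Suppose $\mathcal E\subseteq\Omega^n$ has density at least $e^{-\theta Nr}$. Then there is $J\subseteq[n]$ with $|J|\ge n-r$ such that, with probability at least $1-2ne^{-\theta N}$, a uniform $x\in\Omega^J$ is $(\eta/2)$-close to $y_J$ for some $y\in\mathcal E$.*

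*Proof.* Let $y$ be uniform on $\mathcal E$, and put $\beta=e^{\theta N}/|\Omega|$. Choose a maximal set $I\subseteq[n]$, possibly empty, for which some $w\in\Omega^I$ has $\Pr[y_I=w]\ge\beta^{|I|}$. This probability is at most $e^{\theta Nr}|\Omega|^{-|I|}$, so $|I|\le r$. Let $J=[n]\setminus I$, and let $\nu$ be the law of $y_J$ given $y_I=w$. By maximality, for every $H\subseteq J$, each value of $y_H$ has $\nu$-probability at most $\beta^{|H|}$.

For $j\in J$, form a random set $L_j$ by including each point of $\Omega$ independently with probability $p=\beta e^{\theta N}\le1$. Let $U=p^{-|J|}\nu(\prod_jL_j)$. Then $\mathbb EU=1$. For independent $y,y'\sim\nu$,

$$\mathbb EU^2=\mathbb E\,p^{-|\{j:\,y_j=y'_j\}|}\le\sum_{H\subseteq J}(\beta/p)^{|H|}\le(1+e^{-\theta N})^n.$$

Hence $\prod_jL_j$ meets the support of $\nu$ with probability at least $1/\mathbb EU^2\ge1-ne^{-\theta N}$.

Replace the sets $L_j$, one at a time, by Hamming balls of radius $\eta N/2$ with independent uniform centers $x_j$. It suffices to show that each replacement lowers the probability of meeting the support by at most $e^{-\theta N}$.

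Once the other sets are fixed, the event is that the $j$-th set meets a fixed $A\subseteq\Omega$. If $A$ has density at most $e^{-3\theta N}$, then $L_j$ meets it with probability at most $p|A|\le e^{-\theta N}$.

Otherwise, we use a standard consequence of the bounded differences inequality [8]: two subsets of $\Omega$ at Hamming distance at least $h$ have densities whose product is at most $e^{-h^2/N}$. With $h=\eta N/2$, the ball misses $A$ with probability at most $e^{-4\theta N}/e^{-3\theta N}=e^{-\theta N}$. ∎

**Corollary 7.** *Take $t,\rho,\eta$ as in Lemma 5, put $\theta=\eta^2/16$, and assume (4) with $K$ sufficiently large. Let $s$ be a $\rho$-dense $2tD\times N$ matrix, and let $\xi$ be uniform. The probability that some $v$ with entries in $[-1,1]$ is $(\eta/2)$-close to $\xi\circ s$ and has $|T_S(v)|\le\sqrt{\Lambda N}$ for all $|S|=t$ is less than $e^{-\theta tDN}$.*

*Proof.* Otherwise, apply Lemma 6 to the set of such $\xi$, with $n=2tD$ and $r=tD$. Keep $tD$ rows of $J$. For a uniform sign matrix $x$ on these rows, some $v$ with all $|T_S(v)|\le\sqrt{\Lambda N}$ is $\eta$-close to $x\circ s$ with probability at least $1-4tDe^{-\theta N}>0.3$. This contradicts Lemma 5. ∎

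### 5.4 Step 4: Ruling out all binnings with few cuts

We first treat tolerances bounded away from zero, for which Example 1 is enough.

**Lemma 8.** *Consider two equally large groups, with $X_1=\dots=X_d$ uniform in the blue group and $X$ uniform on the cube in the red group. Let $t\ge2$. In a nondegenerate $t$-wise $0.49$-biased binning, at most $2^{10^6m}$ attributes have $m$ or fewer cuts, for every integer $m\ge1$.*

*Proof.* For each attribute, choose a union of buckets $B_j$ with length in $[0.01,0.99]$. For $i\ne j$, the event $\{X_i\in B_i,\ X_j\notin B_j\}$ has probability at least $10^{-4}$ in the red group and probability $|B_i\setminus B_j|$ in the blue group. Its blue share is at least $0.01$, so $|B_i\setminus B_j|>10^{-6}$.

If $B_j$ has at most $m$ cuts, round them to the nearest multiples of $1/(10^6m)$. This changes $B_j$ by length at most $10^{-6}/2$. The rounded sets are therefore distinct, and each is a union of some of the $10^6m$ grid intervals. ∎

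*Proof of Theorem 1(b).* Put $\rho=\frac12\cdot200^{-t}$, and take $\eta,\theta$ from Corollary 7. Let $\zeta=\min\{\theta/4,\ \rho^2/(32t^2)\}$. Choose $0<\delta\le\min\{0.01,\eta/2\}$ with $\delta\ln(2e/\delta)\le\zeta/2$. Take $K$ sufficiently large, and set

$$c=\min\Big\{\frac1{2K\Gamma^2},\ \frac{e^{-K}}{(8t)^{t-1}}\Big\},\qquad\varepsilon_t=\sqrt{\frac c{4K}}.$$

All these constants depend only on $t$.

**Two easy ranges.** If $d<\max\{4t,\varepsilon_t^{-4}\}$, then $\Psi=O_t(1)$. Take $G$ independent of $X$ and note that a nondegenerate binning cuts every attribute. If $\varepsilon>\varepsilon_t$, then $\Psi=O_t(\log d)$, and Lemma 8 gives the result. Assume from now on that neither case applies.

**Choosing the parameters.** Set

$$D=\lfloor d/(4t)\rfloor\ge d/(8t),\qquad N=\lfloor c\Psi\rfloor,\qquad\Lambda=\max\{1,\Gamma^2\varepsilon^2N\}.$$

We check (4). Since $\Psi$ decreases in $\varepsilon$, we have $c\Psi\ge4K\ln(1+\varepsilon_t^2d)\ge2K\ln d$. Thus $N\ge K\ln d$.

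Next, put $x=\varepsilon^2d^{t-1}$. The choice of $c$ gives $e^{K\Lambda}\le e^K\sqrt{1+x}$. The inequality $\ln(1+x)\le x/\sqrt{1+x}$ gives $\Psi\le d^{t-1}/\sqrt{1+x}$. Therefore $Ne^{K\Lambda}\le ce^Kd^{t-1}\le D^{t-1}$.

**Choosing the bijections.** Let $\mathcal P$ consist of the sets of slots that have density in $[0.005,0.995]$ and whose indicator sequence changes value at most $\delta N$ times. Then

$$|\mathcal P|\le2\sum_{i\le\delta N}\binom{2N}i\le2(2e/\delta)^{\delta N}\le e^{\zeta N}.$$

A choice of sets $P_j\in\mathcal P$ defines a matrix

$$s_j(a)=\mathbf 1_{P_j}(\pi_j(a,1))-\mathbf 1_{P_j}(\pi_j(a,-1)).\tag{6}$$

Choose the $\pi_j$ independently and uniformly. Fix $t$ attributes and their sets $P_j$. Each entry $s_j(a)$ is nonzero with probability at least $1/200$, so the expected number of active columns is at least $2\rho N$. A transposition in one bijection changes this number by at most 2. Exposing the $2tN$ values of the bijections in turn, Azuma's inequality bounds the probability of fewer than $\rho N$ active columns by $e^{-\rho^2N/(16t)}$.

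Since $d^te^{t\zeta N}e^{-\rho^2N/(16t)}<1$, we can fix bijections for which every matrix (6) is $\rho$-dense.

**Choosing the signs.** Choose $\xi$ uniformly. Apply Corollary 7 to every set of $2tD$ attributes and every choice of their sets $P_j\in\mathcal P$. The sum of the exceptional probabilities is at most

$$2^d\,e^{2tD\zeta N}\,e^{-\theta tDN}\le2^{8tD}e^{-\theta tDN/2}<1.$$

Fix $\xi$ outside all the exceptional events. This specifies the population of Step 1, which has the required independence properties by Lemma 4.

**Concluding.** Suppose a nondegenerate $t$-wise $\varepsilon$-biased binning has $2tD$ attributes with at most $\delta N$ cuts each. For each of them, choose a union of buckets $B_j$ with length in $[0.01,0.99]$. Let $P_j$ be the set of slots whose midpoints lie in $B_j$.

The indicator of $P_j$ changes value at most $\delta N$ times. It agrees with that of $B_j$ on all but at most $\delta N$ slots. Hence $P_j\in\mathcal P$, and the matrix $v$ of (3) is $(\eta/2)$-close to $\xi\circ s$. By Lemma 4, $|T_S(v)|\le\Gamma\varepsilon N\le\sqrt{\Lambda N}$ for all $|S|=t$. This contradicts the choice of $\xi$.

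Since $2tD\le d/2$, at least half of the attributes have more than $\delta N=\Omega_t(\Psi)$ cuts. ∎

## 6 Discussions

### 6.1 Downstream Models and Finite Datasets

The lower bound is not caused by tiny cells. The proof of Lemma 4 uses only that $|\mathbb E[G\prod_{j\in S}\mathbf 1_{B_j}(X_j)]|\le2\varepsilon$. In the population of Step 4, a nondegenerate binning with too few cuts therefore admits a conjunction of $t$ tests on published values whose acceptance rates in the two groups differ by more than $4\varepsilon$.

The upper bounds apply, up to rounding, to a dataset of $n$ tuples without ties. Spread each tuple uniformly over the box of side $1/n$ given by its ranks, bin this population, and assign each tuple according to the center of its box. With $m$ cuts per attribute, this changes a bucket size by at most $m$ and a group count in a cell of order $t$ by at most $tm$.

### 6.2 Problem Scope and Limitations

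Our bounds are worst-case, and a particular population may need far fewer cuts. The upper bounds rely on necklace splitting, so they establish existence without giving a running time. We have not optimized the constants in Theorem 1.

The constant in Theorem 1(a) must grow exponentially with $t$. In the population of Lemma 8, any $t$ attributes with at most $m$ cuts each share an uncut interval of length at least $1/(tm+1)$. For an equal-size $k$-binning, the corresponding cell holds at least that fraction of the blue group and exactly a $k^{-t}$ fraction of the red group. Bias at most $0.49$ thus requires $tm+1\ge k^t/99$. We do not determine the joint dependence on growing $t$, $k$, and $\ell$.

## 7 Related Work

**Fair binning.** The bias measure and the question of higher-order correlations are due to Asudeh et al. [1], who optimize contiguous binnings of one attribute. FairHash [2] applies necklace splitting to obtain fair hash buckets. Neither constrains the cells formed by several separately published attributes. To our knowledge, Theorem 1 is the first tight bound for that requirement.

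**Splitting measures.** The one-dimensional theory goes back to Hobby and Rice [4] and Alon [3]. Alon and Graur [13] give efficient approximate versions. In multidimensional versions, the boxes of a grid are distributed freely [14] or colored like a chessboard [15]. In our problem, labels are assigned separately on each axis, and all combinations of $t$ labels must be balanced.

A related geometric problem asks for hyperplanes of which every $t$ equipartition a measure; see Musin [16] and the references there. General lower bounds in that setting count degrees of freedom. Such a count suggests our order $d^{t-1}$ at $\varepsilon=0$, but it gives neither the dependence on $\varepsilon$ nor the exact values in Theorem 2.

**Almost independent sample spaces.** In the population of Lemma 8, an equal-size binning with small bias makes the blue labels almost $t$-wise independent. Rank arguments give lower bounds of order $\log d/(\varepsilon^2\log(1/\varepsilon))$ on the size of such sample spaces, for $\varepsilon$ not too small [17]. Exactly $t$-wise independent bits exist on $O_t(d^{\lfloor t/2\rfloor})$ points [18]. Our random population avoids the logarithmic loss and reaches the exponent $t-1$. It gives no new bound on sample spaces themselves.

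**Encoding and reconstruction arguments.** For $t=2$, the expression $\Psi$ also arises in the study of Johnson–Lindenstrauss embeddings and inner-product sketches [19, 20]. The short descriptions in Lemma 5 are in the spirit of the encoding arguments used there. Kasiviswanathan, Rudelson, Smith, and Ullman [21] use row products of random matrices to reconstruct a sensitive attribute from noisy contingency tables, with a similar threshold. Lemma 5 differs in allowing every row to be modified after the whole matrix is seen, and in detecting correlations of size $\sqrt{\Lambda N}$ for growing $\Lambda$.

## 8 Conclusion

We determined how far unbiased binning can be extended to higher-order correlations among continuous attributes. Contiguous buckets can fail completely, while unions of intervals always succeed. For fixed $t\ge2$, fixed numbers of buckets and groups, and $\varepsilon\le0.49$, the worst-case cost is $\Theta(\varepsilon^{-2}\log(1+\varepsilon^2d^{t-1}))$ cuts per attribute. Binning the attributes one after another attains this order.
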